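# The Singular Value Bound, One Query at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix mechanism answers a workload of linear queries under differential privacy by measuring a second set of queries, called a strategy. Li and Miklau bounded the error of every strategy from below in terms of the singular values of the workload. We derive their bound from the fact that a single query cannot be answered with less noise than its own sensitivity demands. We replace the workload by a symmetric one with the same error, apply this fact to each row, and add. No optimization over strategies and no inequality between matrix norms is needed. The argument also gives a sharper intermediate bound and shows directly when the singular value bound is tight.

## 1 Introduction

Differentially private query answers must be noisy, and for a batch of queries the total noise depends on how the batch is measured. The matrix mechanism [4] measures a *strategy* $A$ and infers from it the answers to the desired *workload* $W$. To judge a strategy, one needs a lower bound on the error of all its competitors.

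The main theorem of Li and Miklau [5] provides one. If $W$ has $n$ columns and singular values $\lambda_1,\dots,\lambda_n$, then every strategy has total error at least $\frac1n(\sum_i\lambda_i)^2$, times a factor determined by the privacy parameters. Their proof studies the structure of an optimal strategy. Later proofs use semidefinite programming [2] or a Cauchy–Schwarz inequality for the trace norm [3]. The last of these is the simplest we know of.

Consider instead a single query, say $3x_1+x_2$. One person can change its answer by 3, so its error is at least $3^2$ times the privacy factor, whatever the strategy. Adding such estimates over the rows of a workload can give a weak bound. However, error depends on $W$ only through $W^TW$, so we may add them over the rows of $\sqrt{W^TW}$ instead. The diagonal entries of this matrix sum to $\sum_i\lambda_i$, and the theorem follows.

Sec. 2 fixes definitions. Sec. 3 states the bound and the condition for tightness. Sec. 4 compares the argument with earlier proofs and credits its ingredients, notably a calculation of Montanaro [7] from quantum state discrimination. The whole proof of the bound is in App. C.1 and depends only on Sec. 2.

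## 2 Background

This section recalls the model of [5] and its measure of error.

### 2.1 Linear queries and the matrix mechanism

A database is a vector $x$ of $n$ cell counts. A *linear query* is a row vector $q\in\mathbb R^n$, with answer $qx$. A *workload* is a real $m\times n$ matrix $W$ whose rows are queries. Its singular values $\lambda_1,\dots,\lambda_n$ are the square roots of the eigenvalues of $W^TW$, zeros included. We make no assumption on $m$ or on the rank of $W$.

We write $|\cdot|$ for Euclidean length and $e_j$ for the $j$-th unit column vector. A *strategy* is a $p\times n$ matrix $A$ of rank $n$. (App. A removes the rank condition.) Its *sensitivity* and pseudo-inverse are
$$\Delta_A=\max_j|Ae_j|,\qquad A^+=(A^TA)^{-1}A^T,$$
so that $A^+A=I$. Throughout, $P=P(\epsilon,\delta)=2\ln(2/\delta)/\epsilon^2$.

**Definition 2.1 (Matrix Mechanism [4, 5]).** With strategy $A$, the $(\epsilon,\delta)$-matrix mechanism outputs $Wx+WA^+z$, where the $p$ coordinates of $z$ are independent centered Gaussians of variance $P\Delta_A^2$.

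### 2.2 Error of queries and workloads

The error of a query is the mean squared error of its answer:
$$\mathrm{Error}_A(q)=P\,\Delta_A^2\,|qA^+|^2. \tag{1}$$
The error of a workload is the sum of the errors of its rows. Since $A^+(A^+)^T=(A^TA)^{-1}$, this sum is
$$\mathrm{Error}_A(W)=P\,\Delta_A^2\,\operatorname{trace}\big(W^TW(A^TA)^{-1}\big). \tag{2}$$
In particular, two workloads with the same matrix $W^TW$ have the same error under every strategy. As in [5], we call them *equivalent*.

## 3 Theoretical Analysis

We begin with one query, pass to arbitrary workloads, and then determine when the resulting bound is tight.

### 3.1 Analysis of a single query

**Lemma 3.1 (Single Query Bound).** *For every strategy $A$, query $q$ and cell $j$,*
$$\mathrm{Error}_A(q)\ \ge\ P\,q_j^2 .$$

Adding a tuple to cell $j$ moves the strategy answers by a distance of at most $\Delta_A$, and it moves the inferred answer by $q_j$. The inference must therefore magnify the strategy answers, and their noise with them, by at least $|q_j|/\Delta_A$.

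### 3.2 The singular value bound

**Definition 3.1 (Symmetric Form).** The *symmetric form* of $W$ is the $n\times n$ workload $S=\sqrt{W^TW}$, the positive semidefinite square root of $W^TW$.

Because $S^TS=W^TW$, the workloads $S$ and $W$ are equivalent. The eigenvalues of $S$ are $\lambda_1,\dots,\lambda_n$.

**Theorem 3.1 (Singular Value Bound).** *Let $W$ be any $m\times n$ workload, with singular values $\lambda_1,\dots,\lambda_n$ and symmetric form $S$. Every strategy $A$ satisfies*
$$\mathrm{Error}_A(W)\ \ge\ P\sum_{j=1}^nS_{jj}^2\ \ge\ \frac Pn\Big(\sum_{i=1}^n\lambda_i\Big)^2 .$$

The inequality between the outer terms is the theorem of [5], and we denote the right-hand side by $\mathrm{SVDB}(W)$. The first step applies Lemma 3.1 to the $j$-th query of $S$ at the $j$-th cell. The second says that $n$ numbers with a given sum have the least sum of squares when they are equal. App. C.1 proves both the lemma and the theorem.

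**Example 3.1.** Take $P=1$ and the two prefix queries on two cells:
$$W=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad S=\frac1{\sqrt5}\begin{bmatrix}3&1\\1&2\end{bmatrix}.$$
On the rows of $W$, Lemma 3.1 gives only $2$, which is below $\mathrm{SVDB}(W)=2.5$. On the rows of $S$ it gives $9/5+4/5=2.6$. This is nearly optimal: a strategy with two unit columns of inner product $2/5$ has error $55/21<2.62$.

The two bounds in Theorem 3.1 can differ by a factor of $n$. For the single query $e_1^T$ they are $P$ and $P/n$, and the identity strategy has error $P$.

### 3.3 Tightness of the bound

The second step of Theorem 3.1 is strict unless the diagonal of $S$ is constant. This is the only obstacle to tightness, so we recover the following result of Li and Miklau [6]. (The proof is in App. C.2.)

**Theorem 3.2 (Tightness).** *We have $\inf_A\mathrm{Error}_A(W)=\mathrm{SVDB}(W)$ if and only if the diagonal entries of $S$ are all equal. If they are equal and $W$ has rank $n$, the strategy $\sqrt S$ attains the bound.*

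App. B applies this to the variable agnostic workloads used in [5] to establish tightness.

## 4 Related Work

The original proof [5] restricts attention to strategies whose columns have equal length, relaxes that constraint, aligns the singular vectors of the strategy with those of the workload, and optimizes the singular values. Li and Miklau later extended the bound to rank-deficient strategies and studied its tightness [6]. Henzinger, Upadhyay and Upadhyay [2] obtained it from a semidefinite program for the optimal error.

The shortest earlier proof we know sets $B=WA^+$ and argues that
$$\sum_i\lambda_i=\|BA\|_{\rm tr}\le\|B\|_F\|A\|_F\le\sqrt n\,\|B\|_F\,\Delta_A ,$$
where $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$ are the trace and Frobenius norms. Lebeda, Nikolov and Tang give a weighted version [3, Lemma 5.2 and App. A]. The work lies in the first inequality, a classical case of Hölder's inequality for Schatten norms. One proves it by trace norm duality, or by testing $BA$ against its left and right singular vectors and then applying the Cauchy–Schwarz and Bessel inequalities.

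That proof is already short, and it shares with ours the use of Cauchy–Schwarz and the spectral theorem, so the saving in length is small. The simplification is that the matrix inequality is neither cited nor proved. The orthogonal invariance it relies on is already present in formula (2), and the only estimate involving the strategy concerns one row and one column. The argument also yields the intermediate bound and the necessary condition for tightness with no further work. The trace norm route needs a choice of column weights for the former and an analysis of equality cases for the latter.

The ingredients have precedents. Workload equivalence is from [5], and $\sqrt{W^TW}$ is used in [6]. Montanaro [7, Lemma 2.3] bounds the success probability of the "pretty good measurement" by showing that $\sum_j(\sqrt G)_{jj}^2\ge\frac1n(\operatorname{trace}\sqrt G)^2$ for a Gram matrix $G$. This is exactly our second step, including its equality case. Edmonds, Nikolov and Ullman [1] and Nikolov and Tang [8] use one-dimensional variance bounds to compare more general mechanisms with factorization mechanisms. In operator language, summing Lemma 3.1 over an equivalent workload is the easy direction of Pietsch's factorization theorem for 2-summing operators [9]. Our contribution is only the combination of these elementary steps into a proof of the singular value bound, which we have not seen elsewhere.

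## 5 Conclusion

The singular value bound follows from $n$ sensitivity bounds, one for each query in the symmetric form of the workload. The singular values enter only as the trace of that matrix, and the bound is tight exactly when the trace is spread evenly over the cells.

## Appendix A: Variants of the Matrix Mechanism

The same proof covers two extensions treated in [6].

**Rank-deficient strategies.** The extended mechanism allows any $A$ with $WA^+A=W$, where $A^+$ is the Moore–Penrose pseudo-inverse. Formula (1) still holds. Since $|Sv|=|Wv|$ for every vector $v$, the total error $\mathbb E|WA^+z|^2$ is unchanged when $W$ is replaced by $S$. For the same reason, $W(I-A^+A)=0$ implies $S(I-A^+A)=0$. Each row $q$ of $S$ therefore satisfies $qA^+A=q$, and the proof in App. C.1 applies unchanged.

**Laplace noise.** For the $\epsilon$-matrix mechanism, formula (2) holds with $2/\epsilon^2$ in place of $P$ and the largest $L_1$ column norm of $A$ in place of $\Delta_A$. That norm is at least $\Delta_A$, so Theorem 3.1 holds with $P=2/\epsilon^2$.

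## Appendix B: Variable Agnostic Workloads

A workload is *variable agnostic* if permuting its columns leaves $W^TW$ unchanged. Then $W^TW$ has a common diagonal entry $a$ and a common off-diagonal entry $b$. The case $n=2^k$ of the following result is treated in [5].

**Corollary B.1.** *For every variable agnostic workload on $n\ge2$ cells,*
$$\inf_A\mathrm{Error}_A(W)=\mathrm{SVDB}(W)=\frac Pn\Big(\sqrt{a+(n-1)b}+(n-1)\sqrt{a-b}\Big)^2 .$$

*Proof.* Let $\Pi$ be the $n\times n$ matrix with all entries $1/n$. Then $\Pi$ and $I-\Pi$ are complementary orthogonal projections of ranks $1$ and $n-1$, and
$$W^TW=(a+(n-1)b)\,\Pi+(a-b)(I-\Pi).$$
Hence $S=\sqrt{a+(n-1)b}\;\Pi+\sqrt{a-b}\;(I-\Pi)$. Its diagonal is constant, so Theorem 3.2 applies, and its trace gives the stated value. ∎

## Appendix C: Proofs of the Main Results

### C.1 The lower bound

**Proof of Lemma 3.1.** Since $qA^+A=q$, we have $q_j=(qA^+)(Ae_j)$. By the Cauchy–Schwarz inequality and (1),
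$$P\,q_j^2\ \le\ P\,|qA^+|^2\,\Delta_A^2\ =\ \mathrm{Error}_A(q).\qquad∎$$

**Proof of Theorem 3.1.** Let $s_1,\dots,s_n$ be the rows of $S$. Since $S^TS=W^TW$, formula (2) and Lemma 3.1 give
$$\mathrm{Error}_A(W)=\sum_{j=1}^n\mathrm{Error}_A(s_j)\ \ge\ P\sum_{j=1}^nS_{jj}^2\ \ge\ \frac Pn\Big(\sum_{j=1}^nS_{jj}\Big)^2,$$
where the last step holds because a mean of squares is at least the square of the mean. Finally, $\sum_jS_{jj}=\operatorname{trace}S=\sum_i\lambda_i$. ∎

### C.2 Tightness

**Proof of Theorem 3.2.** If the $S_{jj}$ are not all equal, then Theorem 3.1 gives
$$\inf_A\mathrm{Error}_A(W)\ \ge\ P\sum_jS_{jj}^2\ >\ \mathrm{SVDB}(W).$$

Suppose instead that they all equal $d$. Then $\sum_i\lambda_i=nd$ and $\mathrm{SVDB}(W)=Pnd^2$. For $t>0$, the strategy $A=\sqrt{S+tI}$ has rank $n$. Its squared column lengths are the diagonal entries of $A^TA=S+tI$, so $\Delta_A^2=d+t$. By (2),
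$$\mathrm{Error}_A(W)=P(d+t)\sum_{i=1}^n\frac{\lambda_i^2}{\lambda_i+t}\ \le\ P(d+t)\,nd .$$
Letting $t\to0$ shows that the infimum is $\mathrm{SVDB}(W)$. If $W$ has rank $n$, we may take $t=0$, and the bound is attained. ∎

In the extended mechanism of App. A, the strategy $A=\sqrt S$ attains the bound for every $W$ whose symmetric form has constant diagonal $d$, whatever its rank. It is admissible because it has the same kernel as $W$. Moreover $\Delta_A^2=d$, and the rows of $SA^+=\sqrt S$ have squared length $d$. Each of the $n$ queries of $S$ therefore has error exactly $Pd^2$, which meets Lemma 3.1 with equality.
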